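# Bounded Regret in Multimodal Online Federated Learning with Sliding Buffers and Randomly Missing Modalities

Claude

*Autonomous unpublished manuscript*

## Abstract

In multimodal online federated learning (MMO-FL), Internet of Things devices train on short buffers of streaming data, and sensor failures remove modalities from some rounds. The known regret guarantee over $T$ rounds has a $\sqrt T$ term and a linear term caused by missing modalities. We remove both when the loss is averaged over a first-in, first-out buffer of $W\ge2$ batches and each new batch is incomplete, independently, with a known probability $\lambda<1$. For convex losses that are fixed in advance and 1-Lipschitz in $\ell_\infty$ on $[-1,1]^d$, the expected regret is $O(dW/(1-\lambda)^2)$ for every $T$, although the lost readings are never recovered. If also $W\ge(10\lambda)^{-4}$ and $T$ is large enough, the minimax regret is

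$$\Theta\left(\frac{d\,\lambda W}{(1-\lambda)\ln(1/\lambda)}\right).$$

The lower bound uses linear losses and one missing modality at a time. The upper bounds are information-theoretic: the server receives the whole loss function of each complete batch, and its running time is exponential in $d$.

## I. Introduction

Devices in the Internet of Things (IoT) collect several modalities, have little storage, and suffer sensor failures. Wang et al. [1] introduced MMO-FL to study learning under these conditions. They state a regret bound of $O(\sqrt T+(1-\beta)T)$, where $\beta$ is the smallest fraction of available modalities, and they regard the linear term as unavoidable when sensors are unstable.

Their data streams have structure that this bound does not use. A client holds 500 or 800 samples and replaces only the oldest 20 in each round. Each batch therefore contributes to the loss for $W=25$ or $W=40$ rounds. In a fraction $\lambda$ of the rounds, all clients lose a modality together. We ask how small the regret can be on such streams when the losses are adversarial and the failures are random.

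Our contributions, for convex Lipschitz losses fixed in advance and independent failures of known rate, are as follows.

1. For every $W\ge2$ and $\lambda<1$, we give a learner whose expected regret does not grow with $T$. We do not restrict its computation or communication.
2. We sharpen its bound to order $d\lambda W/((1-\lambda)\ln(1/\lambda))$ when $W\ge(10\lambda)^{-4}$. This condition is automatic for $\lambda\ge0.1$.
3. We prove a matching lower bound for all learners in the same range, once $T$ is large enough.

Section II discusses earlier work. Sections III and IV give the model and the workflow. Section V states the results, Section VI describes the algorithm, and Section VII concludes. The appendices contain the proofs.

## II. Related Work

### A. Multimodal Online Federated Learning

The analyses in [1] and its sequel [2] give upper bounds for gradient descent. They do not use the overlap between successive local datasets. We study the best regret of any learner when that overlap is present.

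### B. Alternating Regret

The case $W=2$, $\lambda=0$ is the alternating regret of [3], [4], up to scaling and an endpoint term. Zhang [5] and Tao and Zheng [6] settled it. The minimax value is $\Theta(\log n)$ for $n$ experts and $\Theta(d\log(1+T/d))$ for bounded convex losses with no Lipschitz condition. Their algorithms add variance corrections to exponential weights and observe every loss. Our potential is a finite-difference relative of these corrections, applied to the most recent losses that survived. Exponential weights at several scales go back to chaining forecasters [7].

### C. Learning with Missing Feedback

If each loss is seen with probability $1-\lambda$, label-efficient prediction has regret of order $\sqrt{T/(1-\lambda)}$ [8]. Optimistic methods improve this for slowly varying losses [9], [10], but their worst-case bounds on sliding buffers still grow as $\sqrt T$.

We borrow optimism from these methods and a table of stale control variates from SAGA [11]. Our logarithmic interpolation kernel is modeled on the test functions used to prove rigidity of point processes [12]. We know of no earlier horizon-free bound for buffered losses with permanently missing data.

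## III. System Model

Table I lists the main notation.

**Table I. Key Notations**

| Symbol | Meaning |
|---|---|
| $K,\ M,\ T$ | Numbers of clients, modalities and rounds |
| $d=(M+1)D$ | Model dimension |
| $W$ | Number of batches in a buffer |
| $f_t,\ F_t$ | Loss of the new batch and loss of the buffer |
| $I_t$ | Indicator that the new batch is complete |
| $\lambda,\ \bar\lambda=1-\lambda$ | Probabilities of $I_t=0$ and $I_t=1$ |

As in [1], a model $\Theta=(\theta^0,\dots,\theta^M)$ consists of a head and $M$ modality encoders with $D$ parameters each. It lies in $\mathcal X=[-\sigma,\sigma]^d$.

Let $f_t$ be the loss of the batch generated in round $t$, evaluated with all modalities and averaged over the clients. Buffers start empty, so $f_t=0$ for $t\le0$. Define

$$F_t=\frac1W\sum_{s=t-W+1}^tf_s,\qquad \mathrm{Reg}_T=\mathbb E\sum_{t=1}^TF_t(\Theta^t)-\min_{\Theta\in\mathcal X}\sum_{t=1}^TF_t(\Theta).$$

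This is the regret of [1, Section III] on the sliding datasets of [1, Section VII-B]. It measures performance on the buffer rather than on fresh data. Incomplete batches count in full, for both the learner and the comparator.

We write $\|g\|$ for the Lipschitz constant of $g$ with respect to $\ell_\infty$. The letter $C$ denotes absolute constants, and $\lesssim$ hides such a constant.

## IV. The Workflow of MMO-FL with Sliding Buffers

Before training, an adversary fixes all the data. For each round it also fixes the modalities that will be lost if the round fails. Round $t$ has three steps.

1. **Server – Model Broadcast.** The server chooses $\Theta^t$ from earlier uploads.
2. **Client – Buffer Update.** A new batch replaces the oldest one, and the loss $F_t(\Theta^t)$ is incurred. If $I_t=0$, the designated modalities of the new batch are lost permanently.
3. **Client – Upload.** Clients may upload anything they have observed. In particular, the server can learn $f_t$ when $I_t=1$.

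Our algorithm uses only complete batches. Our lower bound also covers learners that use the surviving modalities of incomplete batches.

## V. Theoretical Analysis

We first bound the regret at every missing rate. We then improve the bound for rare failures and show that the result is optimal.

### A. MMO-FL with an Arbitrary Missing Rate

**Assumption 1.** Each $f_t$ is convex on $\mathcal X$, and $\|f_t\|\le G$.

**Assumption 2.** The indicators $I_t$ are independent of one another and of the data, with $\Pr(I_t=0)=\lambda<1$. The learner knows $\lambda,W,G$ and $T$.

Let $\mathrm{Reg}_T^*$ be the minimax regret under these assumptions.

**Theorem 1.** *Under Assumptions 1–2, for all $W\ge2$ and $T\ge1$,*

$$\mathrm{Reg}^*_T\le C\,d\sigma G\,\frac{W}{(1-\lambda)^2}.$$

*Proof.* See Appendix C. ∎

Both the overlap and the randomness of the failures are needed. For $W=1$, the classical $\Omega(\sqrt T)$ bound applies. An adversary who knows the failing rounds can put a slope $\pm G$, with one hidden sign, on those batches and zero elsewhere. Each such batch then costs $\sigma G$ over its lifetime, which gives linear regret.

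### B. MMO-FL with a Small Missing Rate

For $0<\lambda<1$, put

$$\Lambda=\frac{\lambda W}{(1-\lambda)\ln(1/\lambda)}.$$

**Assumption 3.** $\lambda>0$ and $W\ge\max\{2,(10\lambda)^{-4}\}$.

**Theorem 2.** *Under Assumptions 1–3, $\mathrm{Reg}^*_T\le C\,d\sigma G\,\Lambda$ for all $T\ge1$.*

*Proof.* See Appendix D. ∎

For small $\lambda$, a buffer contains $\lambda W$ incomplete batches on average. The bound is smaller than this count by a logarithmic factor. The reason is that the learner can either interpolate a lost batch from its neighbors or profit from the fluctuations that prevent interpolation.

### C. A Matching Lower Bound

**Theorem 3.** *Under Assumptions 1–3, if $T\ge C\,dW^2/(1-\lambda)^3$, then*

$$\mathrm{Reg}^*_T\ge d\sigma G\,\Lambda/C.$$

*This holds for linear losses and identical clients, with only one modality lost in each failing round.*

*Proof.* See Appendix E. ∎

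Theorems 2 and 3 determine the minimax regret up to an absolute constant.

In [1], the Euclidean norm of each block gradient is bounded by $L$. This implies Assumption 1 with $G=(M+1)\sqrt D\,L$, while our hard instances satisfy that bound with $L=G$. In that normalization the dependence on $T$, $W$ and $\lambda$ is still tight, and a gap of $(M+1)\sqrt D$ remains.

## VI. Slot Prototype Mitigation Algorithm

Rescale so that $\sigma=G=1$, and subtract constants so that $f_t(0)=0$. Let $\operatorname{clip}_B$ denote truncation to $[-B,B]$.

Fix a large absolute constant $A$. We use two parameter settings.

- **Basic setting (Theorem 1):** $\ell=1$ and $c=AW$.
- **Refined setting (Theorem 2, small $\lambda$):** $\ell=\lfloor\lambda^{-1/20}\rfloor$ and $c=A\lambda W/\ln\ell$.

In both, $\rho=Ac/\bar\lambda^2$, $a=\rho/10$ and $B=\ell\sqrt W$.

### A. A Stable Soft Minimum

The algorithm uses a soft minimum whose curvature is a weighted sum of squared slopes. We write $D_g$ for the derivative in direction $g$, and $w\cdot v$ for the sum of $wv$ over edges.

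**Lemma 1.** *There exist a finite $1/T$-net $\mathcal N$ of $\mathcal X$ in $\ell_\infty$, a finite set of edges, and a linear map $\partial$ from functions on $\mathcal N$ to functions on edges with $|\partial g|\le\|g\|$. There also exist a smooth function $\Phi:\mathbb R^{\mathcal N}\to\mathbb R$ and positive edge weights $w=w(Z)$ with the following properties.*

*(a) $\Phi(0)=0$, $\Phi(Z)\le\min Z+170d\rho$, and $p=p(Z)=\nabla\Phi(Z)$ is a probability vector.*

*(b) $D_gD_{g'}\Phi=-w\cdot(\partial g\,\partial g')$ and $w\cdot1\le1/\rho$.*

*(c) For an edge function $v$, define $\operatorname{div}v$ by $\langle\operatorname{div}v,g\rangle=w\cdot(v\,\partial g)$. Its entries sum to zero, and $|\operatorname{div}v|\le(\max|v|)\,p/\rho$.*

*(d) Entrywise, $|D_g\ln p|,\ |D_g\ln w|\le\|g\|/\rho$ and $|D_gD_{g'}w|\le\|g\|\|g'\|\,w/\rho^2$.*

*(e) For every $\epsilon>0$,*

$$\sum_{\rm edges}(|D_gw|-\epsilon w)_+\lesssim\frac{\|g\|}{\epsilon^2\rho^3}\;w\cdot(\partial g)^2.$$

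*Proof.* See Appendix A. ∎

All losses are now restricted to $\mathcal N$. The algorithm forms estimates $\hat F_t$ and maintains $Z_t=\sum_{s<t}\hat F_s$. The symbols $p_t$, $w_t$ and $\operatorname{div}_t$ refer to $Z=Z_t$. The sequences $\mu,e,\hat e,\hat F,Z,y,\bar y,h,v$ vanish at indices $t\le0$.

### B. Slot Prototype Construction

Rounds congruent modulo $W$ use the same buffer slot. The *slot prototype* $\mu_t$ is the loss of the last complete batch in that slot before round $t$, or zero if there is none. Thus

$$e_t=f_t-\mu_t,\qquad \mu_{t+W}=\mu_t+I_te_t.$$

We interpolate $e_s$ from its neighbors with the kernel

$$k_j=\frac1\gamma\sum_{i=|j|+1}^{\ell}\frac1{i-1/2},\qquad \gamma=\sum_{i=1}^{\ell}\frac1{i-1/2}\ge\ln\ell.$$

It satisfies $k_0=1$, $0\le k_j\le1$ and $\sum_jk_j=2\ell/\gamma$. Let $\partial\hat e_s$ be the projection of

$$\operatorname{clip}_2\Big(-\sum_{0<|j|<\ell}k_jI_{s+j}\,\partial e_{s+j}\Big)\tag{1}$$

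onto the convex set $\{\partial g:\|g\|\le2\}$ in $L^2(w_{s-2W})$. Choose $\hat e_s$ with $\|\hat e_s\|\le2$ by a fixed rule. In the basic setting, $\hat e_s=0$.

Put $\zeta_s=I_s/\bar\lambda-1$ and

$$\hat F_t=\frac1W\sum_{s=t-W+1}^{t}\Big(\mu_s+\frac{I_se_s}{\bar\lambda}\Big)-\frac1W\sum_{s=t-W+1}^{t-\ell}\zeta_s\hat e_s.\tag{2}$$

This is known after round $t$. The first summand equals $f_s+\zeta_se_s$. Neither $e_s$ nor $\hat e_s$ depends on $I_s$, so $\mathbb E\hat F_t=F_t$.

### C. Global Model Update

Let $y_t=W\partial\hat F_t$. In the refined setting, each edge runs a slow tracker $\bar y_t$:

$$v_t=\operatorname{clip}_1(h_{t-1}),\qquad \bar y_t=\bar y_{t-1}+v_t/\ell,\qquad h_t=\operatorname{clip}_B(y_t)-\bar y_t.\tag{3}$$

In the basic setting, $v_t=0$. Define

$$U_t(Z)=\Phi(Z)+\frac1{\rho W}\sum_{j=0}^{W-1}\big(\Phi(Z)-\Phi(Z+a\mu_{t+j})\big),\qquad u_t=p(Z_{t-1}+a\mu_t),$$

$$o_t=\nabla U_t(Z_t)-c\operatorname{div}_t(\partial\hat F_{t-1}+v_t),\qquad q_t=o_t+\tfrac1{10}(u_{t+1}-u_t).\tag{4}$$

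The server broadcasts $\Theta^t=\sum_{x\in\mathcal N}q_t(x)\,x$. Appendix B checks that $q_t$ is a probability vector.

**Remark 1 (Overlap).** The prototype $\mu_{t+1}$ is known before round $t$ because $W\ge2$. This makes (4) implementable.

**Remark 2 (Role of the prototypes).** A change in a slot makes (2) noisy. The same change earns a gain through $u_{t+1}-u_t$. The proof shows that the gains pay for the noise.

## VII. Conclusion

With sliding buffers, convex Lipschitz losses fixed in advance, and independent sensor failures, the regret of MMO-FL can be bounded uniformly in time. Under Assumption 3 and for large $T$, its optimal order is $d\sigma G\Lambda$. We have not determined the optimal order for smaller missing rates. It is also open whether an efficient gradient-based protocol can attain bounded regret.

## Appendix A: Proof of Lemma 1

Split $\mathcal X$ dyadically to a depth $J\ge1$ with $2^J\ge T$, and let $\mathcal N$ consist of the centers of the leaves. A cell of level $k-1$ has diameter $\delta_k=2^{2-k}$. Put $\eta_0=0$ and $\eta_k=2^{k/2}/(100\rho)$, so that $\sum_k\eta_k\delta_k\le1/(10\rho)$.

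For a leaf $S$ with center $x$, let $\Phi_S=Z(x)$. For a cell $S$ of level $k-1$, let

$$\Phi_S=-\frac1{\eta_k}\ln\Big(2^{-d}\sum_{S'\text{ child of }S}e^{-\eta_k\Phi_{S'}}\Big).$$

Set $\Phi=\Phi_{\mathcal X}$. Then $\Phi\le\min Z+d\ln2\sum_{k\ge1}\eta_k^{-1}\le\min Z+170d\rho$. The gradient $p$ is the law of the leaf reached by moving from $S$ to $S'$ with probability $2^{-d}e^{-\eta_k(\Phi_{S'}-\Phi_S)}$. This proves (a).

Let $g_k(x)$ be the $p$-average of $g$ over the level-$k$ cell containing $x$. Differentiation gives

$$D_g\ln p(x)=-\sum_{k=1}^J\eta_k\big(g_k(x)-g_{k-1}(x)\big),\qquad |g_k-g_{k-1}|\le\delta_k\|g\|.\tag{5}$$

For a cell $S$, the derivative $D_g\ln p(S)$ is the corresponding partial sum. Orthogonality of martingale differences yields

$$-D_g^2\Phi=\sum_k\eta_k\,\mathbb E_p(g_k-g_{k-1})^2=\sum_k(\eta_k-\eta_{k-1})\,\mathbb E_p(g-g_{k-1})^2.$$

An edge is a triple $(k,x,x')$ with $x,x'$ in a common cell $S$ of level $k-1$. Define

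$$\partial g=\frac{g(x)-g(x')}{\delta_k},\qquad w=(\eta_k-\eta_{k-1})\,\delta_k^2\,\frac{p(x)p(x')}{2p(S)}.$$

Then (b) follows from the pairwise formula for a variance. Part (c) follows from $|\operatorname{div}v|\le(\max|v|)\,p\sum_k\eta_k\delta_k$.

By (5), $|D_g\ln p|\le\|g\|/(10\rho)$. Since $D_g\ln w$ consists of three such sums, it is at most $3\|g\|/(10\rho)$ in absolute value. Next, $D_{g'}g_k$ is the conditional covariance of $g$ and $D_{g'}\ln p$. Hence

$$|D_{g'}(g_k-g_{k-1})|\le\frac{2\delta_k\|g\|\|g'\|}{10\rho},\qquad |D_gD_{g'}\ln w|\le\frac{6\|g\|\|g'\|}{100\rho^2}.$$

This proves (d).

For (e), take the least $j\ge0$ with $3\cdot2^{-j/2}\|g\|/(10\rho)\le\epsilon/2$. The terms with $k>j$ in the three sums contribute at most $\epsilon/2$ to $|D_g\ln w|$. If $j=0$, the claim follows.

Otherwise $\eta_j\lesssim\|g\|/(\epsilon\rho^2)$. Let $\psi$ be the contribution of the terms with $k\le j$. Under the normalized weights of any one level, both $x$ and $x'$ have law $p$. By orthogonality, $\psi$ has second moment at most $9\eta_j\,w\cdot(\partial g)^2$ under those weights. Now use $(|\psi|-\epsilon/2)_+\le\psi^2/\epsilon$ and $w\cdot1\le1/\rho$. ∎

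## Appendix B: A Regret Inequality for Both Settings

Implied constants do not depend on $A$. In the refined setting we use Assumption 3 and take $\lambda\le\lambda_0$, where $\lambda_0$ is small in terms of $A$.

Put $r_s=e_s-\hat e_s$ for $1\le s\le T-\ell$, and $r_s=0$ otherwise. Keep $w_t$ constant for $t\ge T+1$. Write $|g|_t^2=w_t\cdot(\partial g)^2$. For a sequence of edge functions, write $[g]=\mathbb E\sum_{t=1}^Tw_t\cdot g_t^2$. Set

$$\mathsf E=[\partial e],\qquad\mathsf R=[\partial r],\qquad\mathsf F=[\partial\hat F],\qquad\mathsf D=[(y_t-y_{t-1})_t].$$

**1) Feasibility.** We have $\|\mu_t\|\le1$, $\|e_t\|\le2$, $|\zeta_t|\le1/\bar\lambda$ and $\|\hat F_t\|\le5/\bar\lambda$. Our parameter choices make $\ell/(\bar\lambda\rho)$ smaller than any prescribed constant.

By Lemma 1(d), $p$ and $w$ change by a factor of at most 2 within $\|\cdot\|$-distance $\rho/2$ of $Z_t$. For $Z,Z'$ in this neighborhood, Lemma 1(b) gives

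$$|\langle p(Z')-p(Z),g\rangle|\le2\,|Z'-Z|_t\,|g|_t.\tag{6}$$

The entries of $q_t$ sum to one. By Lemma 1(c), $q_t\ge(1-2/\rho-6/A-1/5)\,p_t\ge0$. Convexity then gives $F_t(\Theta^t)\le\langle q_t,F_t\rangle$.

**2) Comparing weights across a buffer.** Integrate Lemma 1(e) from $Z_t$ to $Z_{t+1}$ with $\epsilon=1/(2\ell^2W)$. This gives edge functions $\xi_t\ge0$, zero outside $1\le t\le T$, such that

$$|w_{t+1}-w_t|\le\frac{w_t}{\ell^2W}+\xi_t,\qquad \mathsf X:=W\,\mathbb E\sum_t\xi_t\cdot1\lesssim\frac{\ell^4W^3}{\bar\lambda\rho^3}\,\mathsf F.\tag{7}$$

Iterating forward and backward shows that on each edge, for $|t-s|\le4W$,

$$w_t+\sum_{|i-s|\le4W}|w_{i+1}-w_i|\lesssim w_s+\sum_{|i-s|\le4W}\xi_i.\tag{8}$$

Consequently, if $|g_s|\le\Gamma$ and $|j-j'|\le4W$, then

$$\mathbb E\sum_sw_{s+j}\cdot g_s^2\lesssim\mathbb E\sum_sw_{s+j'}\cdot g_s^2+\Gamma^2\mathsf X.\tag{9}$$

The prototype update gives

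$$f_t-f_{t-W}=e_t-(1-I_{t-W})e_{t-W}.\tag{10}$$

Hence $y_t-y_{t-1}=\partial e_t+\partial\nu_t$, where

$$\nu_t=\zeta_te_t-(1-I_{t-W})e_{t-W}-\zeta_{t-\ell}\hat e_{t-\ell}-\zeta_{t-W}r_{t-W}.$$

The quantities $w_s,e_s,\hat e_s$ do not depend on $I_s$, and $\mathbb E\zeta_s^2=\lambda/\bar\lambda$. With (9), this gives

$$[\partial\nu]\lesssim\frac\lambda{\bar\lambda}(\mathsf E+\mathsf R)+\frac{\mathsf X}{\bar\lambda^2},\qquad \mathsf D\le2\mathsf E+2[\partial\nu].\tag{11}$$

**3) The potential.** First move $Z_t$ to $Z_{t+1}$, and then replace $\mu_t$ by $\mu_t+I_te_t$. Taylor's formula and Lemma 1(b) give

$$\begin{aligned}U_{t+1}(Z_{t+1})-U_t(Z_t)\ge{}&\langle\nabla U_t(Z_t),\hat F_t\rangle-2|\hat F_t|_t^2\\&-\frac{I_t}{10W}\langle p(Z_{t+1}+a\mu_t),e_t\rangle+\frac{\rho I_t}{400W}|e_t|_t^2.\end{aligned}\tag{12}$$

Summation by parts and (10) give

$$\begin{aligned}\sum_{t\le T}\langle u_{t+1}-u_t,F_t\rangle={}&-\frac1W\sum_{s\le T}I_s\langle u_s,e_s\rangle\\&+\frac1W\sum_{s\le T-W}(1-I_s)\langle u_{s+W}-u_s,e_s\rangle+O(1).\end{aligned}$$

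If $I_s=0$, then $\mu_{s+W}=\mu_s$. So (6), applied one round at a time, bounds the second sum. It also bounds the cost of replacing $u_s$ by $p(Z_{s+1}+a\mu_s)$ in the first sum. By Cauchy–Schwarz and (9), these two errors have expectation at most

$$\frac2W\,\mathbb E\sum_s\sum_{i=s-1}^{\min\{s+W-2,T\}}|\hat F_i|_i\,|e_s|_i\lesssim\sqrt{\mathsf F(\mathsf E+\mathsf X)}.$$

The optimistic term in (4) satisfies

$$-c\,w_t\cdot(\partial\hat F_{t-1}\,\partial\hat F_t)\le-\tfrac c2|\hat F_t|_t^2+\tfrac c2|\hat F_t-\hat F_{t-1}|_t^2.$$

Finally, $U_1(Z_1)=0$ and $U_{T+1}\le\Phi+1/10$. Unbiasedness and Lemma 1(a) give $\mathbb E\,\Phi(Z_{T+1})\le\min_{\mathcal X}\sum_tF_t+1+170d\rho$. Summing (12) therefore yields

$$\begin{aligned}\mathrm{Reg}_T\le{}&Cd\rho-\frac{\bar\lambda\rho}{400W}\mathsf E-\Big(\frac c2-2\Big)\mathsf F-\frac cW\mathsf V\\&+C\sqrt{\mathsf F(\mathsf E+\mathsf X)}+\frac c{2W^2}\mathsf D+\mathsf B,\end{aligned}\tag{13}$$

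where $\mathsf V=\mathbb E\sum_tw_t\cdot(v_ty_t)$ and $\mathsf B=\mathbb E\sum_t\langle o_t,F_t-\hat F_t\rangle$.

**4) The bias.** The term $\mathsf B$ need not vanish, because $o_t$ depends on failures that are still in the buffer. In this step, pairs $(s,t)$ range over $1\le s\le t\le\min\{s+W-1,T\}$.

Let $g_{s,t}=e_s$ for $t<s+\ell$, and $g_{s,t}=r_s$ otherwise. Then $\hat F_t-F_t=W^{-1}\sum_s\zeta_sg_{s,t}$. Let $\Delta_s$ denote the value at $I_s=1$ minus the value at $I_s=0$, with all other indicators fixed. Since $g_{s,t}$ does not depend on $I_s$,

$$\mathsf B=-\frac\lambda W\,\mathbb E\sum_{s,t}\langle\Delta_so_t,g_{s,t}\rangle.$$

For $t<s+W$, changing $I_s$ affects (2) only through $\zeta_s$ and through the $\hat e_{s'}$ with $0<|s'-s|<\ell$. The projection weights in (1) are too old to be affected. Thus

$$|\Delta_sy_t|\le\frac{|\partial g_{s,t}|}{\bar\lambda}+\chi_s,\qquad \chi_s=\sum_{\substack{0<|s'-s|<\ell\\1\le s'\le T-\ell}}|\zeta_{s'}|\,|\partial\Delta_s\hat e_{s'}|.\tag{14}$$

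Also $W\|\Delta_s\hat F_t\|$ and $\|\Delta_sZ_t\|$ are at most $8\ell/\bar\lambda$. In the basic setting $\chi=0$, and in the refined setting $\chi_s\lesssim\ell$.

Write $\mathsf B=\mathsf B_1+\mathsf B_2$, where $\mathsf B_2$ comes from the term $-c\operatorname{div}_tv_t$ of $o_t$. The only prototype in $U_t$ that can change is $\mu_{s+W}$, and it changes by $e_s$. By (6) and Lemma 1(d), each inner product in $\mathsf B_1$ is at most, in absolute value,

$$C\,|g_{s,t}|_t\Big(|\Delta_sZ_t|_t+\frac{|e_s|_t}W+c\,|\Delta_s\hat F_{t-1}|_t+\ell\,|\hat F_{t-1}|_t\Big).$$

Put $\mathsf N=\mathsf R+\ell\mathsf E/W+[\chi]+\ell^2\mathsf X$, and apply $W^{-1}\mathbb E\sum_{s,t}$ to the squares of these factors. By (9) and (14), the result is:

- $O(\mathsf N)$ for $g_{s,t}$ and $e_s/W$;
- $O(\mathsf N/\bar\lambda^2)$ for $\Delta_sZ_t$ and $W\Delta_s\hat F_{t-1}$;
- $O(\mathsf F)$ for $\hat F_{t-1}$.

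Cauchy–Schwarz gives

$$\mathsf B_1\lesssim\frac\lambda{\bar\lambda}\Big(1+\frac cW\Big)\mathsf N+\lambda\ell^2\mathsf F.\tag{15}$$

## Appendix C: Proof of Theorem 1

In the basic setting, $\mathsf V=\mathsf B_2=0$, $\mathsf R\le\mathsf E$ and $\rho=A^2W/\bar\lambda^2$. By (7), $\mathsf X\lesssim\bar\lambda^5A^{-6}\mathsf F$. Substituting (11) and (15) into (13) gives

$$\mathrm{Reg}_T\le Cd\rho-\Big(\frac{A^2}{400}-CA\Big)\frac{\mathsf E}{\bar\lambda}-\Big(\frac{AW}2-C\Big)\mathsf F.$$

Both brackets are nonnegative for a large absolute constant $A$. ∎

## Appendix D: Proof of Theorem 2

Since $\bar\lambda\ge\lambda\ln(1/\lambda)$, we have $\Lambda\ge\lambda^2W/\bar\lambda^2$. Theorem 1 therefore covers $\lambda>\lambda_0$.

For $\lambda\le\lambda_0$, use the refined setting. Then

$$\bar\lambda\ge\tfrac12,\quad A\le\ell,\quad\lambda\le\ell^{-20},\quad 1/W\lesssim\lambda^4,\quad\lambda W/\ell\le c\le\rho\le W.$$

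Define

$$\mathsf H=\mathbb E\sum_{t\le T}w_t\cdot(v_th_{t-1}),\qquad\mathsf S=\mathsf E+W\mathsf F+\mathsf H.$$

Here $v_th_{t-1}=\min\{h_{t-1}^2,|h_{t-1}|\}\ge v_t^2$. By (7), $\mathsf X\lesssim\ell^7\lambda^{-3}\mathsf F\lesssim\ell^{-13}\mathsf S$.

We use the Riesz and Kolmogorov inequalities for the discrete Hilbert transform [13]. For $(\mathcal Hh)_s=\sum_{0<|j|<\ell}h_{s+j}/j$, uniformly in $\ell$ and $\tau>0$,

$$\|\mathcal Hh\|_2\le C\|h\|_2,\qquad\#\{s:|(\mathcal Hh)_s|>\tau\}\le C\|h\|_1/\tau.$$

**Lemma 2.** *Let $\ell\ge2$ and $(\mathcal Kh)_s=\sum_jk_j(h_{s+j}-h_{s+j-1})$. Every finitely supported real sequence $h$ satisfies*

$$\sum_s\min\{1,(\mathcal Kh)_s^2\}\lesssim\frac1{\ln\ell}\sum_s\min\{h_s^2,|h_s|\}.$$

*Proof.* Summation by parts gives $\gamma(\mathcal Kh)_s=\sum_{j=-\ell}^{\ell-1}h_{s+j}/(j+1/2)$. This kernel differs from that of $\mathcal H$ by a kernel of bounded $\ell_1$ norm, so $\gamma\mathcal K$ satisfies both inequalities.

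Split $h=h'+h''$, where $h'$ keeps the entries of size at most 1. The first inequality handles $h'$. For $h''$, the left side of the lemma equals

$$\int_0^12\tau\,\#\{s:|(\mathcal Kh'')_s|>\tau\}\,d\tau\lesssim\|h''\|_1/\gamma.\qquad∎$$

**1) The interpolation error.** The set onto which (1) is projected contains $\partial e_s$, so projection cannot increase the distance to $\partial e_s$. On each edge, the distance before projection is at most

$$\min\Big\{4,\ \Big|(\mathcal Ky)_s-\sum_jk_j\,\partial\nu_{s+j}-\sum_{j\ne0}k_j(1-I_{s+j})\,\partial e_{s+j}\Big|\Big\}.$$

By (9) and (11),

$$\mathsf R\lesssim\mathbb E\sum_{s=1}^{T-\ell}w_s\cdot\min\{1,(\mathcal Ky)_s^2\}+\lambda\ell^2(\mathsf E+\mathsf R)+\ell^2\mathsf X.$$

Each weight changes by a factor of at most 2 over $4\ell$ rounds. Decompose $y=h+\bar y+(y-\operatorname{clip}_By)$.

- For $h$, split the indices $s$ into blocks of length $\ell$. On each edge, apply Lemma 2 to the entries of $h$ used by each block. The total is $O(\mathsf H/\ln\ell)$.
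- We have $(\mathcal K\bar y)_s=\ell^{-1}\sum_jk_jv_{s+j}$ and $\sum_jk_j=2\ell/\gamma$. This part contributes $O(\mathsf H/\gamma^2)$.
- The last part vanishes unless $|y_t|>B$ for some $t$ within $\ell$ of $s$. It contributes $O(\ell[y]/B^2)=O(W\mathsf F/\ell)$.

Absorbing the term $\lambda\ell^2\mathsf R$ and using (11) again, we obtain

$$\mathsf R\lesssim\mathsf S/\ln\ell,\qquad\mathsf D\lesssim\mathsf E+\mathsf S/\ell.\tag{16}$$

Clipping and projection are nonexpansive, so

$$w_{s'-2W}\cdot(\partial\Delta_s\hat e_{s'})^2\le w_{s'-2W}\cdot(\partial e_s)^2.$$

For $|s'-s|<\ell$, the right side does not depend on $I_{s'}$. Cauchy–Schwarz and (9) give $[\chi]\lesssim\ell^2(\lambda\mathsf E+\mathsf X)\lesssim\mathsf S/\ell$. Now (15) gives

$$\mathsf B_1\lesssim\lambda\mathsf S/\ln\ell.\tag{17}$$

**2) The gain of the tracker.** By (3), $\bar y_t$ lies between $\bar y_{t-1}$ and $\operatorname{clip}_B(y_{t-1})$. Hence $|\bar y_t|\le B$ and $|\bar y_t|\le|y_{t-1}|+|h_{t-1}|$. Since $|h_t|\le2B$,

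$$[\bar y]\lesssim W^2\mathsf F+B\mathsf H\lesssim W\mathsf S.\tag{18}$$

Also $v_t(y_{t-1}-\operatorname{clip}_By_{t-1})\ge0$, and

$$v_t\bar y_{t-1}=\frac\ell2(\bar y_t^2-\bar y_{t-1}^2)-\frac{v_t^2}{2\ell}.$$

Together with $v_t(y_t-y_{t-1})\ge-v_t^2/4-(y_t-y_{t-1})^2$, these imply

$$v_ty_t\ge\tfrac12v_th_{t-1}+\tfrac\ell2(\bar y_t^2-\bar y_{t-1}^2)-(y_t-y_{t-1})^2.$$

Multiply by $w_t$, sum by parts, and apply (7). With (16) and (18),

$$\mathsf V\ge\frac{\mathsf H}2-\mathsf D-\frac{[\bar y]}{2\ell W}-\frac{\ell^3}2\mathsf X\ge\frac{\mathsf H}2-C\mathsf E-\frac{C\mathsf S}\ell.\tag{19}$$

**3) The bias of the tracker.** We have

$$\mathsf B_2=\frac{\lambda c}W\,\mathbb E\sum_{s,t}\Delta_s(w_tv_t)\cdot\partial g_{s,t}.$$

For each $s$, the function $g_{s,t}$ is constant in $t$ on each of at most two intervals. On such an interval $[t_0,t_1]$,

$$\sum_{t=t_0}^{t_1}w_tv_t=\ell\Big(w_{t_1}\bar y_{t_1}-w_{t_0}\bar y_{t_0-1}-\sum_{t=t_0}^{t_1-1}(w_{t+1}-w_t)\bar y_t\Big).\tag{20}$$

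By (3), $\Delta_s\bar y_t$ is a convex combination of $\Delta_s\bar y_{t-1}$ and $\Delta_s\operatorname{clip}_B(y_{t-1})$. Thus (14) gives

$$|\Delta_s\bar y_t|\le\vartheta_s:=2|\partial e_s|+2|\partial r_s|+\chi_s.$$

Moreover $|\partial g_{s,t}|\le\vartheta_s\lesssim\ell$ and $[\vartheta]\lesssim\mathsf S$. Lemma 1(d), the norm bounds following (14), and $\rho\le W$ give

$$|\Delta_sw_t|\lesssim\frac\ell\rho\,w_t,\qquad|\Delta_s(w_{t+1}-w_t)|\lesssim\frac\ell{\rho^2}\,w_t.$$

To flip $I_s$ in (20), first change the tracker while keeping the actual weights, and then change the weights. Multiply by $|\partial g_{s,t}|$, sum over edges and $s$, and take expectations.

By (8), the first change contributes $O(\ell([\vartheta]+\ell^2\mathsf X))=O(\ell\mathsf S)$.

In the second change, the flipped tracker is bounded in absolute value by both $B$ and $|\bar y_t|+\vartheta_s$. There are at most $2W$ right endpoints with $t_1=T$. Since $w_T\cdot1\le1/\rho$, they contribute $O(W\ell^2B/\rho^2)$. Among the remaining endpoint terms, each time index occurs a bounded number of times. By Cauchy–Schwarz, (9) and (18), these terms and the interior terms contribute

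$$O\Big(\frac{\ell^2W}{\rho^2}\sqrt{\mathsf S\cdot W\mathsf S}\Big)=O\Big(\frac{\ell^4\,\mathsf S}{\lambda^2\sqrt W}\Big)=O(\ell^4\mathsf S).$$

Multiplying by $\lambda c/W$ yields

$$\mathsf B_2\lesssim A\lambda^2\ell^4\mathsf S+\frac{\ell^4}{\sqrt W}\lesssim\frac{\lambda\mathsf S}{\ln\ell}+1.\tag{21}$$

**4) Combining the estimates.** We have $\sqrt{\mathsf F(\mathsf E+\mathsf X)}\lesssim\mathsf S/\sqrt W\lesssim\lambda^2\mathsf S$ and $\lambda/\ln\ell=c/(AW)$. Substituting (16), (17), (19) and (21) into (13) gives

$$\mathrm{Reg}_T\le Cd\rho-\frac cW\left(\Big(\frac A{400}-C\Big)\mathsf E+\frac{W\mathsf F}3+\frac{\mathsf H}2-C\Big(\frac1\ell+\frac1A\Big)\mathsf S\right).$$

Choose $A$ large and then $\lambda_0$ small. The outer bracket is nonnegative, and $\rho=O(\Lambda)$. ∎

## Appendix E: Proof of Theorem 3

Take $\sigma=G=1$. We construct a random instance on one encoder coordinate $x\in[-1,1]$. The reading of its modality is the slope of a linear loss, and all other readings are zero. This modality is the one lost in a failing round. The slopes will carry a small drift, hidden by fluctuations at many scales.

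**1) The fluctuations.** Let $n=2^J$, with $J\ge0$, be the least power of two with $n\lambda\ge1/2$. Then $n\le1/\lambda$, and $n=1$ exactly when $\lambda\ge1/2$.

Let $N$ be a multiple of $n$. The following piecewise linear hats form a basis for functions on $\{0,\dots,N\}$.

- Each multiple of $n$ has a hat equal to 1 there and 0 at the other multiples. Its amplitude is 1.
- For $1\le k\le J$, each dyadic interval of length $2^k$ has a hat supported on it, equal to 1 at its midpoint. Its amplitude is $a_k=\min\{2^{k/2},\sqrt J\}$.

The coefficient of a function on a hat of the first kind is its value at the peak. On a hat of the second kind, it is the midpoint value minus the average of the endpoint values. Note that $\sum_ka_k^{-2}\le2$.

Let $X$ be the sum of all hats, each multiplied by its amplitude and by an independent variable with density $\varphi(z)=\cos^2(\pi z/2)$ on $[-1,1]$. Then

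$$|X_t-X_{t-1}|\le2+\sum_{k\ge1}2^{1-k/2}\le7,\qquad\mathbb EX_t^2\le1+J^2,\qquad|X_0|,|X_N|\le1.$$

Draw an independent uniform sign $b$. For $0<\epsilon\le1$, set

$$f_t(x)=\tfrac18(X_t-X_{t-1}+b\epsilon)\,x\qquad(1\le t\le N).$$

Follow these batches by $W-1$ zero losses.

**2) The sign is hard to detect.** Fix the failure pattern and split the first $N$ rounds into blocks of length $n$. Let $R_i$ be the number of consecutive failure-free blocks ending with block $i$, with $R_0=0$.

Define $V_0=0$. Let $V$ increase by one in every round, with an additional drop of $n(R_{i-1}+1)$ at the first failure in block $i$, if there is one. Then $V_{in}=nR_i$. The observed slopes are determined by $X+b\epsilon V$, because $V$ has increment 1 in every complete round.

A drop produces one nonzero coefficient at each level $k$, of half its size. Let $\Sigma$ be the sum of the squared coefficients of $V$, each divided by its squared amplitude. Then

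$$\Sigma\le n^2\sum_{i=1}^{N/n}\big(R_i^2+\mathbf 1_{n>1}(R_{i-1}+1)^2\big).$$

We have $\Pr(R_i\ge j)\le\bar\lambda^{nj}$ and $\bar\lambda^n\le e^{-1/2}$, so $\mathbb ER_i^2\lesssim\bar\lambda^n$. In both cases $n=1$ and $n>1$, it follows that $\mathbb E\Sigma\lesssim N\bar\lambda/\lambda$.

Translating $\varphi$ by $\delta$ has squared Hellinger distance at most $\delta^2\int((\sqrt\varphi)')^2\lesssim\delta^2$. Squared Hellinger distance is subadditive over products. Given the failure pattern, the two observation laws for $b=\pm1$ therefore have total variation distance $O(\epsilon\sqrt\Sigma)$. Every play $x_t$ of every learner satisfies

$$|\mathbb E[bx_t]|\le C_1\epsilon\sqrt{N\bar\lambda/\lambda}.\tag{22}$$

**3) The fluctuations offer little gain.** Extend $X$ by $X_0$ on the left and by $X_N$ on the right. The slope of $F_t$ is

$$\frac{X_t-X_{t-W}+b\epsilon n_t}{8W},$$

where $n_t$ counts the batches among $1,\dots,N$ in the buffer. Thus $\sum_tn_t=NW$.

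Let $0<s<N$. If $n>1$, then $|\mathbb E[x_tX_s]|\le1+J\lesssim\ln(1/\lambda)$.

If $n=1$, the variables $X_s$ are independent and centered, and $X_s$ affects only batches $s$ and $s+1$. When both fail, it is independent of everything the learner sees. Hence $|\mathbb E[x_tX_s]|\le2\bar\lambda\le2\ln(1/\lambda)$.

The values $X_0$ and $X_N$ appear $W$ times each. In both cases,

$$\frac1W\sum_{t=1}^{N+W-1}\big|\mathbb E[x_t(X_t-X_{t-W})]\big|\le\frac{C_2N\ln(1/\lambda)}W+2.\tag{23}$$

**4) Choosing the parameters.** The comparator $x=-b$ has expected total loss $-\epsilon N/8$. By (22) and (23), eight times the expected regret is at least

$$\epsilon N\Big(1-C_1\epsilon\sqrt{N\bar\lambda/\lambda}\Big)-\frac{C_2N\ln(1/\lambda)}W-2.\tag{24}$$

Set

$$\epsilon=\frac{4C_2\ln(1/\lambda)}W,\qquad N_0=\frac{\lambda}{4C_1^2\bar\lambda\epsilon^2},\qquad\text{so that}\quad\epsilon N_0=\frac{\Lambda}{16C_1^2C_2}.$$

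Suppose first that $\Lambda$ exceeds a large constant. Since $\Lambda\le W/\ln^2(1/\lambda)$, we have $\epsilon\lesssim\Lambda^{-1/2}$. If $n>1$, we also have $n\epsilon\le\epsilon/\lambda\lesssim1/\Lambda$. Therefore $n\epsilon\le1\le\epsilon N_0$.

Let $N$ be the largest multiple of $n$ not exceeding $N_0$. Then (24) is at least $\epsilon N_0/8-2\gtrsim\Lambda$. The instance lasts $N+W-1\lesssim W^2/\bar\lambda^3$ rounds.

If $\Lambda$ is below that constant, Assumption 3 bounds $\lambda$ below by a positive constant. Use instead the single batch $f_1(x)=bx$, followed by zeros. The regret against $-b$ is nonnegative in every round, and its total has conditional mean 1 when $I_1=0$. Its expectation is thus at least $\lambda\gtrsim\Lambda$.

Finally, run independent copies one after another on the $MD\ge d/2$ encoder coordinates, and pad with zero losses. The comparator is chosen coordinatewise, so the regrets add. Averaging over the construction gives a fixed data sequence with regret $\Omega(d\Lambda)$. ∎
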